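# On the Number of Self-Play Rounds Needed to Estimate a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive and self-play methods fit a generative model by comparing it with a reference, and then use the fit to update the reference. For a general model class, it has been unclear what such rounds can achieve that maximum likelihood cannot, and how many of them are needed. We answer both questions for estimation in Hellinger distance. Let $B$ bound the absolute log-ratio between the data density and the initial reference. (i) With a clipped contrastive criterion, $O(\log B)$ rounds give a model whose error is within an absolute constant factor of the best in the class, plus the usual statistical term. The class may be misspecified and non-convex, with unbounded likelihood ratios. (ii) No procedure that accesses the class by maximizing sums of monotone per-example criteria has this guarantee with $o(\log B)$ rounds. (iii) For sequences of $H$ tokens, a number of rounds logarithmic in $H$ therefore removes the factor $H$ by which likelihood training can amplify misspecification.

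## 1 Introduction

Suppose we are given independent examples $X_1,\dots,X_n$ from a density $p$, and must choose a model from a class $\mathcal F$ of densities. We measure error by the squared Hellinger distance $h^2(p,f)=\frac12\int(\sqrt p-\sqrt f)^2$. Since $p$ rarely belongs to $\mathcal F$, we would like a guarantee of the form

$$h^2(p,\hat f)\le C\Big(\inf_{f\in\mathcal F}h^2(p,f)+\frac{\Gamma}{n}\Big),\tag{1}$$

where $C$ is an absolute constant and $\Gamma$ measures the complexity of the class.

Maximum likelihood estimation (MLE) achieves this when $\mathcal F$ is finite and contains $p$. In general it does not, because a few examples can dominate the log-likelihood (Birgé, 2006). For sequences of $H$ tokens, Rohatgi et al. (2025) show that objectives in the style of next-token prediction must allow $C$ to grow linearly with $H$.

Other estimators compare the model $f$ with a reference $q$ through a classifier whose logit is proportional to $\log(f/q)$. Noise-contrastive estimation (NCE) keeps $q$ fixed (Gutmann and Hyvärinen, 2010). Goodfellow (2015) showed that when $q$ is a frozen copy of the normalized model, the expected NCE gradient is half the likelihood gradient. Self-play fine-tuning (Chen et al., 2024) and direct discriminative optimization (Zheng et al., 2025) replace $q$ by the latest fit after each round, and Li et al. (2026) interpret self-play as adversarial imitation learning. These analyses do not give (1).

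The closest result is the theory of $\rho$-estimators (Baraud, Birgé and Sart, 2017; Baraud and Birgé, 2018). A $\rho$-estimator solves the game

$$\min_{q\in\mathcal F}\ \max_{f\in\mathcal F}\ \sum_i\frac{\sqrt{f(X_i)}-\sqrt{q(X_i)}}{\sqrt{f(X_i)}+\sqrt{q(X_i)}},$$

and it does satisfy (1). Baraud and Chen (2024) look for a solution by iterating best responses, which is again self-play. We know of no bound on the number of iterations this takes. Nor do we know of any other reduction of (1), for general classes, to a small number of ordinary fitting problems.

We give such a reduction and show that its number of rounds is optimal:

- If $|\log(p/q_0)|\le B$ on nearly all of the data, where $q_0$ is the initial reference, then $O(\log B)$ rounds attain (1). The number of rounds does not depend on $\mathcal F$.
- Attaining (1) requires $\Omega(\log B)$ rounds, even with much more general criteria and with generated samples.

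Throughout, $\mathcal F$ is a countable class of normalized densities with respect to a common measure. We may take $\Gamma=\log|\mathcal F|$ if the class is finite. We may instead take $\Gamma=d\log(n+1)$ if it has pseudo-dimension at most $d\ge1$, meaning that the sets $\{(x,t):t<f(x)\}$ have VC dimension at most $d$. The reference $q_0$ is any positive function. We write $P$ for expectation under $p$ and $P_n$ for the sample average. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Contrastive estimation with a clipped classifier

We replace the logistic classifier of NCE by a clipped linear one with temperature $W$:

$$D_W(f,q)=\min\Big\{1,\ \max\Big\{0,\ \frac12+\frac1W\log\frac fq\Big\}\Big\}.$$

In one *round*, we choose $W$ and at most three reference values $q_{ij}>0$ for each example. We then obtain a model $f\in\mathcal F$ that maximizes

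$$\frac1n\sum_{i,j}D_W\big(f(X_i),q_{ij}\big)\tag{2}$$

to within an additive error $\eta$. Our references at $X_i$ will depend only on $q_0(X_i)$ and on the values of earlier fits at $X_i$. We will not need to sample from them.

**Theorem 1.** *For every $B\ge2$ there is a procedure that accesses $\mathcal F$ only through $O(\log B)$ rounds and outputs its last fit $\hat f$, with the following property. For every $p$, $\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$h^2(p,\hat f)\le C\Big(\inf_{f\in\mathcal F}h^2(p,f)+\frac{\Gamma+\log(4/\delta)}n+\tau+\eta\Big),\qquad \tau=P\big(|\log(p/q_0)|>B\big).$$

This section analyzes one round, and Section 3 combines the rounds.

Fix $f^*\in\mathcal F$ within $1/n$ of the infimum. Put $h_*=h(p,f^*)$ and

$$\varepsilon=h_*^2+\frac{\Gamma+\log(4/\delta)}n+\tau+\eta.$$

By the triangle inequality it is enough to prove $h^2(\hat f,f^*)\le C\varepsilon$. We have $\varepsilon\ge1/n$. We may assume $\varepsilon<1$, and hence $n\ge2$.

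For each $f\in\mathcal F$ define

$$h_f=h(f,f^*),\qquad r_f=\sqrt{f/f^*},\qquad m_f=\Big\lceil\sqrt{1+h_f^2/\varepsilon}\,\Big\rceil,\qquad g_f=\min\Big\{\frac{\lceil nr_f\rceil}n-1,\ m_f\Big\},$$

with $r_f=\infty$ wherever $f^*=0$. Thus $g_f$ is a rounded and capped version of $r_f-1$, and $-1\le g_f\le m_f$.

**Lemma 2.** *With probability at least $1-\delta$, at most $C\varepsilon n$ examples have $|\log(f^*/q_0)|>B+2$, and every $f\in\mathcal F$ satisfies*

$$P_ng_f\le-\tfrac12h_f^2+C\varepsilon,\qquad P_ng_f^2\le C(h_f^2+\varepsilon),\qquad P_n(r_f>m_f+1)\le C\varepsilon.\tag{3}$$

*Proof.* We begin with moment bounds of the kind used for $\rho$-estimators. Drop the subscript $f$, and let $\Lambda=h^2+\varepsilon$, so that $\sqrt{\Lambda/\varepsilon}\le m\le2\sqrt{\Lambda/\varepsilon}$. Let $y=\min\{r-1,m\}$. Because the models are normalized,

$$\int yf^*\le\int\sqrt{ff^*}-1=-h^2,\qquad\int y^2f^*\le2h^2.$$

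Write $\sqrt p=\sqrt{f^*}+b$, so that $\int b^2=2h_*^2$. Expanding the square and using Cauchy–Schwarz gives

$$Py\le-h^2+4hh_*+2mh_*^2,\qquad Py^2\le4h^2+4m^2h_*^2.$$

Since $y\le g\le y+1/n$, it follows that

$$Pg\le-h^2+C\sqrt{\Lambda\varepsilon},\qquad Pg^2\le C\Lambda.\tag{4}$$

Let $E=\{|\log(f^*/q_0)|>B+2\}$. Wherever $|\log(p/f^*)|>2$, we have $(\sqrt p-\sqrt{f^*})^2\ge(1-e^{-1})^2p$. Hence $P(E)\le\tau+6h_*^2$.

To pass to the sample, we use symmetrization with a quadratic offset (Liang, Rakhlin and Sridharan, 2015). Let $\mathcal G$ be a countable, uniformly bounded class of functions with at most $N$ distinct restrictions to any $2n$ points. Put

$$Z=n\sup_{a\in\mathcal G}\,(P_na-Pa-P_na^2-Pa^2).$$

Introduce an independent sample $X'$ and independent random signs $\sigma_i$. Jensen's inequality and symmetry give

$$\mathbb Ee^Z\le\mathbb E\sup_{a\in\mathcal G}\exp\sum_i\Big[\sigma_i\big(a(X_i)-a(X_i')\big)-a(X_i)^2-a(X_i')^2\Big]\le N.$$

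The last step bounds the supremum by a sum over restrictions and uses $\cosh(s-t)\le e^{s^2+t^2}$. By Markov's inequality, with probability at least $1-\delta$,

$$P_na\le Pa+P_na^2+Pa^2+\xi\quad\text{for all }a\in\mathcal G,\qquad \xi=\frac{\log(N/\delta)}n.\tag{5}$$

We take $\mathcal G$ to consist of $\frac12\mathbf 1_E$ and all the functions $g_f/m_f$ and $g_f^2/(2m_f^2)$. For a finite class, $N\le3|\mathcal F|$. In the other case, $g_f(x)$ is determined by the integer $m_f\le2n$ and by the comparisons $f(x)>(j/n)^2f^*(x)$ for $0\le j<3n^2$. Sauer's lemma says that a class of VC dimension at most $d$ has at most $(s+1)^d$ patterns on $s$ points. Thus $N\le4n(6n^3+1)^d+1$. In both cases $\xi\le C\varepsilon$.

Using $|g|\le m$, the three instances of (5) rearrange to

$$P_n(E)\le3P(E)+4\xi,\qquad P_ng^2\le3Pg^2+4m^2\xi,\qquad P_ng\le Pg+\frac{P_ng^2+Pg^2}m+m\xi.$$

The first bound is at most $C\varepsilon$. By (4), the second is at most $C\Lambda$. The third is then at most $-h^2+C\sqrt{\Lambda\varepsilon}\le-h^2/2+C\varepsilon$. Finally, $P_n(r>m+1)\le P_ng^2/m^2\le C\varepsilon$. ∎

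We work on this event for the rest of the proof of Theorem 1. All remaining steps are deterministic, so we may reuse the sample and choose references adaptively.

Each reference value defines the interval of length $W$ centered at $\log q_{ij}$. The quantity $WD_W(f(X_i),q_{ij})$ is the length of the part of this interval below $\log f(X_i)$. We will use intervals that do not overlap, and write $S_i$ for their union at example $i$. A round then maximizes the average of

$$\phi_i(\log f(X_i)),\qquad\text{where }\phi_i(t)=\operatorname{length}\big(S_i\cap(-\infty,t]\big),$$

to within $W\eta$.

Let $u_i=\log f^*(X_i)$. A set *covers* example $i$ if $u_i$ is finite and the set contains $[u_i-2,u_i]$. Inside $S_i$, the criterion has the same slope as the log-likelihood. This is a finite-range counterpart of the gradient identity of Goodfellow (2015). Outside $S_i$ the criterion is flat, which limits the influence of any one example.

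For the fit $f$ returned by a round, let

$$\Delta_i=\phi_i(\log f(X_i))-\phi_i(u_i).$$

We say that the round *misleads* example $i$ if $|\Delta_i|\ge W/8$.

**Lemma 3.** *Suppose $W\ge32$, and the sets $S_i$ leave at most a fraction $\alpha$ of the examples uncovered. Then the fit satisfies $h_f^2\le2\alpha+CW\varepsilon$, and the round misleads at most a fraction $C(\alpha/W+\varepsilon)$ of the examples.*

*Proof.* Call $i$ *capped* if $r_f(X_i)>m_f+1$, and define

$$U_i=2g_f(X_i)+2\cdot\mathbf 1\{i\text{ uncovered}\}+3W\cdot\mathbf 1\{i\text{ capped}\}.$$

Then $U_i\ge-2$. We claim also that $\Delta_i\le U_i$. For a capped example this follows from $\Delta_i\le3W$. For any other example, let $z=\log f(X_i)-u_i$, so that

$$2g_f(X_i)\ge2(e^{z/2}-1)\ge\max\{z,-2\}.$$

The function $\phi_i$ is nondecreasing and 1-Lipschitz, so $\Delta_i\le\max\{z,0\}\le\max\{z,-2\}+2$. If $i$ is covered, $\phi_i$ has slope one on $[u_i-2,u_i]$, and so $\Delta_i\le\max\{z,-2\}$. This proves the claim.

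The average of the $\Delta_i$ is at least $-W\eta$, since $f^*$ was a candidate in the round. By (3), the average of the $U_i$ is at most $-h_f^2+2\alpha+CW\varepsilon$. Therefore

$$h_f^2+\frac1n\sum_i(U_i-\Delta_i)\le2\alpha+CW\varepsilon.\tag{6}$$

Every term on the left is nonnegative, which proves the first assertion.

If $\Delta_i\le-W/8$, then $U_i-\Delta_i\ge W/16$. By (6), this happens for at most a fraction $C(\alpha/W+\varepsilon)$ of the examples. If $\Delta_i\ge W/8$, then either $i$ is capped or $g_f(X_i)\ge W/16$. By (3), the fraction of such examples is at most $C\varepsilon+C(h_f^2+\varepsilon)/W^2\le C(\alpha/W+\varepsilon)$. ∎

The bound on the error of the fit grows with $W$, but the bound on the number of misled examples does not. Even a poor fit thus gives reliable coarse information about the unknown numbers $u_i$.

## 3 Logarithmically many rounds suffice

We use this information to search for all the $u_i$ at once. The simplest step makes the latest fit, suitably clipped, the new reference, and halves the temperature. Shrinking the scale of a robust loss in this way is familiar from graduated non-convexity (Blake and Zisserman, 1987).

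**Lemma 4.** *Suppose intervals $I_i$ of length $W\ge32$ leave at most a fraction $\alpha$ uncovered. One round produces intervals of length $W/2$ that leave at most a fraction $(1+C/W)\alpha+C\varepsilon$ uncovered.*

*Proof.* Run a round with $S_i=I_i$. Center the new interval at the point $c_i$ of $I_i$ nearest to $\log f(X_i)$. If $i$ was covered, then $\Delta_i=c_i-u_i$. If it was also not misled, the new interval covers it, because $W/8+2\le W/4$. Now apply Lemma 3. ∎

Halving may lose a new fraction $C\varepsilon$ of the examples in every round. To recover them we use binary search with errors (Rivest et al., 1980), in a weighted-median form similar to that of Emamjomeh-Zadeh, Kempe and Singhal (2016). Lemma 3 is useful only when most examples are covered, so we keep an interval around an earlier fit in place throughout the search.

**Lemma 5.** *Suppose intervals $I_i$ of length $R$ leave at most a fraction $\alpha$ uncovered, and we have a model $f_{\rm old}\in\mathcal F$ with $h^2(f_{\rm old},f^*)\le\gamma$. Let $W\ge32$. Then $T=\lceil5\log_2(R/W+2)\rceil$ rounds produce intervals of length $4W$ whose uncovered fraction is at most*

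$$\alpha+C_1(\gamma/W+\varepsilon),$$

*where $C_1$ is an absolute constant. The procedure does not use the values of $\alpha$, $\gamma$ or $\varepsilon$.*

*Proof.* For each example, divide the real line into consecutively numbered cells of length $W$. Position them so that one cell, the *home cell*, is centered at $\log f_{\rm old}(X_i)$. If $f_{\rm old}(X_i)=0$, center it at $\log q_0(X_i)$ instead.

The home cell covers $i$ whenever $e^{-1}\le r_{f_{\rm old}}(X_i)\le e$. Otherwise $|g_{f_{\rm old}}(X_i)|\ge1/8$, because $n\ge2$. By (3), the home cells leave at most a fraction $C(\gamma+\varepsilon)$ uncovered.

For each example, give weight one to every cell that meets $I_i$. There are at most $R/W+2$ such cells. In each round, let $j$ be a weighted median for that example, so that the cells $\le j$ and the cells $\ge j$ each hold at least half of its weight. Let $S_i$ be the union of the home cell and the cells $j-1$ and $j+1$. After obtaining the fit $f$, update each example as follows:

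- If $\log f(X_i)$ is at least the midpoint of cell $j+1$, halve the weights of the cells $\le j$.
- If it is at most the midpoint of cell $j-1$, halve the weights of the cells $\ge j$.
- Otherwise, record a vote for $j$.

At the end, let $\hat\jmath$ be a median vote, or any cell if there were no votes. Output the union of the cells $\hat\jmath-2,\dots,\hat\jmath+1$.

The home cells are always present, so by Lemma 3 each round misleads at most a fraction $C(\gamma/W+\varepsilon)$. The fraction misled in more than $T/10$ rounds is at most ten times this. It remains to show that the output covers every example that is covered by $I_i$ and misled at most $T/10$ times.

Fix such an example, and let cell $j^*$ contain $u_i$. If a round halves the weight of $j^*$, or votes for a cell $j$ with $|j-j^*|\ge2$, then at least half of one of the cells $j\pm1$ lies between $u_i$ and $\log f(X_i)$. Such a round has $|\Delta_i|\ge W/2$, and so misleads the example.

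Suppose $N$ rounds halve some weights. Each multiplies the total weight by at most $3/4$. Comparing the total with the weight of $j^*$ gives

$$2^{-T/10}\le(R/W+2)(3/4)^N\le2^{T/5}(3/4)^N.$$

Since $\log_2(4/3)>2/5$, we get $N<3T/4$. There are thus more than $T/4$ votes, of which at most $T/10$ lie outside $\{j^*-1,j^*,j^*+1\}$. Hence $|\hat\jmath-j^*|\le1$. The output contains the cells $j^*-1$ and $j^*$, so it covers the example. ∎

*Proof of Theorem 1.* Let $L\ge6$ be the least integer with $2^L\ge2B+8$. Let $I_i^0$ be the interval of length $2^L$ centered at $\log q_0(X_i)$. By Lemma 2, these intervals leave at most a fraction $C\varepsilon$ uncovered. The procedure has three stages.

First, starting from $I_i^0$, apply Lemma 4 until the length is 32. The lengths decrease geometrically, so the product of the factors $1+C/W$ is bounded by an absolute constant. The final uncovered fraction is therefore at most $CL\varepsilon$. By Lemma 3, one more round gives a model with $h_f^2\le CL\varepsilon$.

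Second, apply Lemma 5 to this model and the original intervals $I_i^0$, with $W=32L$. This takes $O(L)$ rounds. It produces intervals $I_i^1$ of length $128L$ that leave only a fraction $C\varepsilon$ uncovered.

Third, fix $w=\max\{32,4C_1\}$. Starting from the model of the first stage, repeat the following step $\lceil\log_2L\rceil$ times. Apply Lemma 5 to the current model and the intervals $I_i^1$, with $W=w$. Then run one round on the resulting intervals, and make its fit the current model.

Every repetition uses the same intervals $I_i^1$, so lost examples do not accumulate. By Lemmas 5 and 3, a repetition changes the error bound from $\gamma$ to at most

$$2\big(C\varepsilon+C_1(\gamma/w+\varepsilon)\big)+4Cw\varepsilon\le\gamma/2+C'\varepsilon,$$

for an absolute constant $C'$. The initial bound is $CL\varepsilon$, so the final one is $C\varepsilon$.

The third stage takes $O(\log^2L)$ rounds. The total is $O(L)=O(\log B)$. ∎

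The theorem applies unchanged to conditional models $f(y\mid c)$. We absorb the unknown law of the context $c$ into the base measure, which the procedure never uses.

In particular, let responses consist of $H$ tokens from a vocabulary of size $V$. Take $q_0=1$ and $B=2+H\log V+\log n$. Responses of probability below $e^{-B}$ have total probability at most $V^He^{-B}$, so $\tau\le1/n$. We obtain (1), with a constant independent of $H$, from

$$O\big(\log(2+H\log V+\log n)\big)$$

rounds. This holds for every data distribution.

## 4 Fewer rounds cannot suffice

We now allow much more general rounds. In a *general round*, the algorithm chooses a list $Y$ of at most $e^{\sqrt B}$ auxiliary points, none of them a training example. It also chooses real-valued functions $\varphi_i(t;v)$ that are nondecreasing in $t>0$. It receives a full description of an exact maximizer over $\mathcal F$ of

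$$\sum_i\varphi_i\big(f(X_i);f(Y)\big),\tag{7}$$

with ties broken by a fixed ordering of the class.

This includes MLE and our criterion (2). It also includes the sample criteria of NCE and self-play fine-tuning, with the generated samples as auxiliary points. The algorithm may be randomized and may output any density. It knows $q_0$ and $B$, but learns about $\mathcal F$ only from the data and the rounds.

**Theorem 6.** *Let $20\le k\le n$ and $T\ge1$ be integers, and let $B\ge k^{200T}$. For every algorithm using $T$ general rounds, there are a class $\mathcal F$ of pseudo-dimension at most 10, a density $p\in\mathcal F$ and a reference $q_0$ with $\tau=0$, such that*

$$\Pr\Big(h^2(p,\hat f)\ge\frac k{11n}\Big)\ge\frac12.$$

On these instances, Theorem 1 with exact rounds gives error $O(\log n/n)$ with probability at least $3/4$. Taking $k=n$ to be a large constant shows that any algorithm with that guarantee needs $\Omega(\log B)$ rounds. Taking $k$ to be a large multiple of $\log n$ shows that it needs $\Omega(\log B/\log\log n)$ rounds at every large sample size.

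*Proof.* We will write $\log p$ in base $K$, and arrange that each round reveals only a constant number of digits on average.

**The instance.** Put $K=2k^3$, $D=30T$ and $a=2\sqrt B$. Let $w_s=aK^{D-s}$ for $0\le s\le D$. Since $K\le k^{3.24}$, we have $w_0\le B$.

The sample space is $\{0\}\cup\Omega\cup\Omega'$ with counting measure, where $|\Omega|=|\Omega'|=M$. We let $M\to\infty$ with everything else fixed.

Give each $x\in\Omega$ independent digits $J_1(x),\dots,J_D(x)\in\{0,\dots,K-1\}$, with $\Pr(J_s(x)=j)\propto e^{-jw_s}$. Let

$$\ell_s(x)=\sum_{r\le s}J_r(x)w_r.$$

The intervals $[\ell_s(x),\ell_s(x)+w_s]$ are nested and lie in $[0,B]$. Also choose independent uniform points $y_1,\dots,y_D\in\Omega'$.

Set $\theta=k/(4n)$, $\kappa=\mathbb Ee^{\ell_D(x)}$ and $c=\theta/(2M\kappa)$. Let $q_0(0)=1-\theta$, and $q_0=c$ elsewhere. Every model puts mass $1-\theta$ at $0$. The class consists of the following models.

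- The true density $p$ spreads mass $\theta$ over $\Omega$ in proportion to $e^{\ell_D(x)}$. We assign it depth $D+1$.
- A model of depth $s\in\{1,\dots,D\}$ equals $ce^{\ell_s(x)}$ on $\Omega$, except that it may be raised to $ce^{\ell_{s-1}(x)+w_{s-1}}$ at one point with $J_s(x)\ne0$. Its remaining mass is at $y_s$. We include all such models.

We order the models by depth, and within a depth by the raised point, with the unraised model first.

By the law of large numbers, with probability $1-o(1)$ all the remaining masses are nonnegative and

$$ce^{\ell_D}\le p\le3ce^{\ell_D}\quad\text{on }\Omega.$$

Call the instance *valid* in this case. A valid instance has $\tau=0$. Moreover, every model of depth greater than $s$ is at most $ce^{\ell_s+w_s}$ on $\Omega$.

To bound the pseudo-dimension, consider $d$ distinct points with thresholds. If we ignore the raised point and the mass at $y_s$, the models form an increasing chain, which gives at most $d+1$ patterns. Each of these two changes affects at most one point. Shattering therefore requires $2^d\le(d+1)^3$, so $d\le10$.

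**The sample.** The number $N$ of examples in $\Omega$ has mean $k/4$, so $N\le k$ with probability at least $3/4$. Condition on which examples these are, assume $N\le k$, and call them $X_1,\dots,X_N$.

We replace their joint law with the digits by a simpler law. Under it, the examples are distinct uniform points of $\Omega$, their digits are independent and uniform, and all other digits are as before. The density of the true law relative to this one is

$$\frac{M(M-1)\cdots(M-N+1)\,\kappa^N}{\big(\sum_xe^{\ell_D(x)}\big)^N}.$$

This tends to one in probability under the simpler law, so the replacement costs $o(1)$ in total variation.

**Simulating the rounds.** To *reveal level $s$* means to reveal $y_s$ and all the digits $J_s(x)$. Levels $1,\dots,s$ determine all models of depth at most $s$.

Suppose levels $1,\dots,t$ have been revealed when the algorithm requests a round. Define a vector $v$ of values on its auxiliary points, equal to $ce^{\ell_t}$ on $\Omega$, zero on $\Omega'$, and $1-\theta$ at $0$. Put $\psi_i(z)=\varphi_i(ce^z;v)$. For a level $s>t$ and $i\le N$, define

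$$\delta_i(j)=\psi_i\big(\ell_{s-1}(X_i)+(j+1)w_s\big)-\psi_i\big(\ell_{s-1}(X_i)+jw_s\big)\ge0,\qquad R_i(j)=\sum_{j'=j}^{K-1}\delta_i(j').$$

Write $j_i=J_s(X_i)$. We say that level $s$ *blocks* the round if every $j_i$ is nonzero and

$$\sum_{i\le N}\delta_i(j_i)\le\max_{i\le N}R_i(j_i).\tag{8}$$

If $N=0$, every level blocks.

The simulation reveals levels $t+1,t+2,\dots$ until some level $s$ blocks. It then returns the first maximizer of (7) among the models of depth at most $s$. It aborts if it would have to reveal level $D$.

**Each level blocks with conditional probability at least $1/2$.** Given the earlier levels, the functions $\delta_i$ are fixed and the $j_i$ are independent and uniform. Suppose (8) fails, and let $i$ attain the maximum. Since $R_i(j_i)=\delta_i(j_i)+R_i(j_i+1)$, some $l\ne i$ satisfies

$$\delta_l(j_l)>R_i(j_i+1)/k\qquad\text{and}\qquad R_l(j_l)\le R_i(j_i).\tag{9}$$

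Fix $i$ and $l$. We count the pairs $(j_i,j_l)$ satisfying (9) in two cases.

- Suppose $R_l(j_l)\le R_i(j_i+1)$. For fixed $j_i$, the indices $j_l$ with this property have increments $\delta_l(j_l)$ summing to at most $R_i(j_i+1)$. At most $k-1$ of them satisfy (9).
- Otherwise $R_i(j_i+1)<R_l(j_l)\le R_i(j_i)$. For fixed $j_l$, at most one $j_i$ has this property.

There are at most $kK$ pairs in total, so (9) has probability at most $k/K$. Summing over $i\ne l$, and adding the probability of a zero digit, bounds the probability of not blocking by

$$\frac{k^2(k-1)+k}{K}\le\frac12.$$

The expected number of levels needed for $T$ blocks is therefore at most $2T$. By Markov's inequality, the simulation aborts with probability at most $2T/D=1/15$.

**The simulated answers are correct.** Consider a round requested after $t$ levels. Its auxiliary points are chosen independently of the unrevealed levels, and are not training examples. Each has a nonzero unrevealed digit with probability at most $\sum_{j\ge1}e^{-ja}\le2e^{-a}$. Each equals an unrevealed $y_s$ with probability at most $D/M$. Over all rounds, the probability that either event occurs is at most $2Te^{-\sqrt B}+o(1)<0.01$.

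Suppose neither occurs and the instance is valid. Then every model of depth greater than $t$ takes exactly the values $v$ on the auxiliary points.

Let $s$ be the blocking level, and compare scores with that of the unraised model of depth $s$. Any deeper model gains at most the left side of (8). A model of depth $s$ gains the right side by raising the best example. Some global maximizer therefore has depth at most $s$, and the simulated answer is the true one.

**The last digit cannot be guessed.** If the simulation aborts, let it output a fixed density. Its output $\hat f$ is then always determined without level $D$. Let $\bar f$ be $\hat f$ restricted to $\Omega$ and normalized, or the uniform distribution if that restriction is zero. Put $A=\sum_{x\in\Omega}\sqrt{\bar f(x)p(x)/\theta}$. Then

$$h^2(p,\hat f)\ge\frac12\min_{b\ge0}\sum_{x\in\Omega}\Big(\sqrt{p(x)}-b\sqrt{\bar f(x)}\Big)^2=\frac\theta2(1-A^2).$$

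On a valid instance,

$$A\le A':=\sum_{x\in\Omega}\sqrt{\frac{3\bar f(x)e^{\ell_D(x)}}{2M\kappa}}.$$

The training examples contribute $o(1)$ to this sum. At every other point, $\mathbb Ee^{aJ_D/2}\le2$ and $\mathbb Ee^{aJ_D}\ge K/2$, so $\mathbb Ee^{\ell_{D-1}}\le2\kappa/K$. Averaging over level $D$, and then applying the Cauchy–Schwarz and Jensen inequalities, gives

$$\mathbb EA'\le2\sqrt{3/K}+o(1)<0.03.$$

Thus $\Pr(A'>1/2)<0.06$.

The exceptional events have total probability at most $1/4+1/15+0.01+0.06+o(1)<1/2$. Outside them, the instance is valid, the simulation agrees with the algorithm, and $h^2(p,\hat f)\ge3\theta/8>k/(11n)$. Averaging over instances gives a fixed valid instance with the claimed property. ∎

## 5 Discussion

Adapting the reference turns a contrastive criterion into a robust estimator. Near its reference, the criterion behaves like the log-likelihood, which gives the fast statistical rate. Away from the reference it is bounded, which protects against misspecification. The rounds serve to locate a reference at which both properties hold, and in the worst case this takes $\Theta(\log B)$ of them.

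Our result counts fitting problems, and it gives a polynomial-time estimator whenever (2) can be maximized in polynomial time. For example, dynamic programming does this for conditional models that divide a finite ordered set of contexts into a given number of segments and assign each segment a distribution from a given list. In general (2) is not concave, and we make no claim about the cost of a round. Rohatgi et al. (2025) give computational hardness results for attaining (1) even with linear autoregressive models.

Our upper bound uses normalized models and a clipped classifier, and it does not cover the logistic updates used in current self-play methods. Our lower bound concerns the pseudo-dimension form of (1). Whether fewer rounds suffice when only the rate $\log|\mathcal F|/n$ is required remains open.
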